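# The Matroid Structure of Linearly Independent Safe Query Sets: A Proof by Row Deletion

Claude

*Autonomous unpublished manuscript*

Nunez, Garfinkel, and Gopal (2007) state that the sets of queries from which no confidential value can be recovered by linear combination form an intersection of $n$ matroids, one for each value. Their proof and their algorithms concern linearly independent sets of queries. For such sets we give a proof of a few lines: the $i$th matroid is the column matroid of the query matrix with row $i$ deleted. The same argument applies to linear combinations of nonlinear queries. We also show that independence cannot be dropped, since without it the statement is false even for sums of two values. Finally, we determine exactly when all the sets that protect a given value, independent or not, form a matroid, and we show that our proof covers every such case.

*Subject classifications:* statistical databases; query restriction; matroid intersection; matroid contraction.

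## 1. Introduction

A database manager who answers aggregate queries exactly must take care that the answers do not combine to reveal an individual value. Chin and Ozsoyoglu (1982) showed how to detect such disclosures by linear algebra, and proved that finding a largest safe subset of a given set of queries is $\mathcal{NP}$-hard. Nunez et al. (2007) studied the weighted problem. Their main structural result (their Theorem 1) says that the sets protecting any one value form a matroid, and their greedy algorithm rests on it.

Their proof is the only one known to us. It adjoins a canonical vector to each query set and checks the matroid axioms in turn, obtaining the exchange property by contradiction. We instead write down a matrix that represents the matroid. Only one equivalence then has to be checked, and the rank function comes with it. The device is not new: it is the textbook way to contract a unit column in a represented matroid (see Oxley 2011, Section 3.2). Our contribution is to apply it here and to determine the exact scope of the theorem.

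The scope needs attention. The earlier proof assumes, "without loss of generality," that the queries in each set considered are linearly independent, but the printed statement omits this condition. Discarding a redundant query preserves safety. It also changes the cardinality of the set, on which the exchange axiom depends, and the statement without the condition is false. **We therefore prove the theorem in the form that the earlier proof establishes and the earlier algorithms use, and we prove the printed form in every instance in which it is true.** Our references to Nunez et al. follow their accepted manuscript.

### 1.1. Safe versus Irredundant Sets

Let $N:=\{1,\dots,n\}$ index the confidential values, and let $M:=\{1,\dots,m\}$ index the target queries $q_j:\mathbb{R}^n\to\mathbb{R}$. Write $\pi_i(x):=x_i$, and let $e_i$ be the $i$th canonical vector. We identify a linear query with its vector of coefficients, so that $\pi_i$ corresponds to $e_i$.

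A set $K\subset M$ is *safe with respect to $i$* if $\pi_i$ is not a linear combination of $(q_j: j\in K)$. It is *irredundant* if this indexed family is linearly independent. Define

$$\mathcal{F}_i:=\{K\subset M: K \text{ is safe with respect to } i\},\qquad \mathcal{I}_i:=\{K\in\mathcal{F}_i: K\text{ is irredundant}\},$$

and let $\mathcal{F}:=\bigcap_{i\in N}\mathcal{F}_i$ and $\mathcal{I}:=\bigcap_{i\in N}\mathcal{I}_i$. The printed statement of Nunez et al. concerns $\mathcal{F}_i$. Their proof concerns $\mathcal{I}_i$, and so do their Algorithms 1 and 3, which accept a query only if the set remains both safe and irredundant.

Recall that a family of subsets of $M$ forms a *matroid* if it contains $\emptyset$, is closed under taking subsets, and has the exchange property: if $R$ and $K$ are members with $|R|<|K|$, then $R\cup\{j\}$ is a member for some $j\in K\setminus R$.

### 1.2. An Overview

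Section 2 presents the main theorem, whose proof uses only the notion of dimension and depends on nothing else in the paper. Section 3 treats redundant queries, and Section 4 records the consequences for the greedy algorithm. All proofs are in the Appendix.

## 2. Matroid Intersection Model

### 2.1. Linear Queries

Let $Q$ be the matrix whose columns are the queries. A set fails to belong to $\mathcal{I}_i$ when some nontrivial combination of its columns is either zero (a redundancy) or a nonzero multiple of $e_i$ (a disclosure). The two failures are described by a single condition: *the combination vanishes outside row $i$*. Hence $\mathcal{I}_i$ consists of the independent sets of columns of $Q$ with row $i$ deleted.

To illustrate, take the first example of Nunez et al. and delete its fourth row:

$$Q=\begin{bmatrix}1&0&1&0\\0&1&1&1\\0&1&0&1\\1&0&1&1\end{bmatrix}\quad\longrightarrow\quad\begin{bmatrix}1&0&1&0\\0&1&1&1\\0&1&0&1\end{bmatrix}.$$

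The first three columns remain independent, and the fourth now equals the second. Thus $\mathcal{I}_4$ consists of the sets that do not contain $\{2,4\}$, in agreement with their Table 1.

### 2.2. Linear Combinations of General Queries

For an arbitrary query $q$, define the *reduced query*

$$q^{(i)}:=q-q(e_i)\,\pi_i. \tag{1}$$

When $q$ is linear, this simply erases its $i$th coefficient.

**THEOREM 1.** *Let $q_1,\dots,q_m$ be any queries, linear or not, and let $i\in N$. Then $K\in\mathcal{I}_i$ if and only if $(q_j^{(i)}: j\in K)$ is linearly independent. Consequently, $(M,\mathcal{I}_i)$ is a matroid, and the family $\mathcal{I}$ of irredundant safe sets is an intersection of $n$ matroids.*

If the target queries are linearly independent, then $\mathcal{F}_i=\mathcal{I}_i$, and Theorem 1 gives the printed statement exactly.

Some queries, such as a correlation, are defined only on part of $\mathbb{R}^n$. In that case we regard all functions as defined on their common domain, choose a point $y$ there with $y_i\neq0$, and replace $q(e_i)$ in (1) by $q(y)/y_i$. The proof is unchanged.

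## 3. Redundant Queries

### 3.1. The Need for Independence

Consider the two sets of SUM queries

$$\{x_1+x_3,\; x_1+x_4,\; x_2+x_3,\; x_2+x_4\},\qquad \{x_1+x_2,\; x_1+x_3,\; x_1+x_4\}.$$

All queries in the first set vanish at $(1,1,-1,-1)$, and all those in the second vanish at $(1,-1,-1,-1)$. No $\pi_i$ vanishes at either point, so both sets are safe. The exchange property would let us add $x_2+x_3$ or $x_2+x_4$ to the second set. However,

$$(x_1+x_2)+(x_1+x_k)-(x_2+x_k)=2x_1\qquad(k=3,4),$$

so $(M,\mathcal{F}_1)$ is not a matroid.

Choosing different matroids does not save the assertion about $\mathcal{F}$. For $p\ge2$ and $n=2p$, let $T_p$ consist of $x_1+x_2$ and the $p^2$ queries $x_a+x_b$ with $a\le p<b$. The example above is $T_2$. Let $\nu_p$ be the number of paths joining two fixed vertices on the same side of the complete bipartite graph $K_{p,p}$.

**PROPOSITION 1.** *For the target set $T_p$ we have $\mathcal{F}_1=\mathcal{F}$, and this family is not an intersection of fewer than $\nu_p$ matroids on $M$. Moreover, $\nu_p\ge p!\,(p-2)!$ and $\nu_3=9$. In particular, for $T_3$ the family $\mathcal{F}$ is not an intersection of $n=6$ matroids.*

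The connection between sums of two values and odd cycles, on which the proof rests, is classical (see Chin 1978). Counting matroids by means of circuit elimination is also a known method (see Fekete et al. 2003). One matroid for each minimal unsafe set always suffices, a representation used by Grabarnik and Kershenbaum (2009) to protect ontologies.

### 3.2. When All Safe Sets Form a Matroid

Let $U_i$ be the union of the minimal sets that are unsafe with respect to $i$. Queries outside $U_i$ never affect whether the $i$th value is disclosed.

**THEOREM 2.** *For any queries and any $i\in N$, the pair $(M,\mathcal{F}_i)$ is a matroid if and only if every subset of $U_i$ that is safe with respect to $i$ is irredundant. In that case,*

$$\mathcal{F}_i=\{K\subset M: K\cap U_i\in\mathcal{I}_i\}. \tag{2}$$

Thus, whenever $\mathcal{F}_i$ forms a matroid, it is the matroid of Theorem 1 on $U_i$, with the other queries unconstrained. The minimal unsafe sets form what is called a matroid port. Theorem 2 is close in spirit to the result of Lehman (1964) that a connected matroid is determined by any one of its ports, although our proof does not use that result.

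## 4. Approximate Solutions

By Theorem 1, the rank $r_i(S)$ of $S\subset M$ in $(M,\mathcal{I}_i)$ is the dimension of the span of $(q_j^{(i)}:j\in S)$. Let

$$g(S):=\sum_{i\in N}\bigl(|S|-r_i(S)\bigr),\qquad \delta_j(S):=g(S)-g(S\setminus\{j\}).$$

Then $g(S)=0$ exactly when $S\in\mathcal{I}$.

Assign positive weights $w_j$ to the queries, and write $W(K):=\sum_{j\in K}w_j$. The algorithm MIG of Nunez et al., whose function $f(K)$ equals $g(M)-g(M\setminus K)$, can be described as follows. Start with $S=M$. While $g(S)>0$, remove from $S$ an index that minimizes $w_j/\delta_j(S)$ among those with $\delta_j(S)>0$.

Let $d:=\max_j\delta_j(M)\le n$ and $H(d):=\sum_{k=1}^d 1/k$. The following is their approximation guarantee, with the optimum taken over irredundant safe sets.

**PROPOSITION 2.** *Let $z:=\max\{W(K):K\in\mathcal{I}\}$, and let $\hat K$ be the set removed by MIG. Then $M\setminus\hat K\in\mathcal{I}$ and*

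$$W(\hat K)\le H(d)\,\bigl(W(M)-z\bigr). \tag{3}$$

This is a special case of the bound of Wolsey (1982) for submodular covering. For completeness we include a proof, which follows the ordering argument of Wan et al. (2010).

Here too $\mathcal{I}$ cannot in general be replaced by $\mathcal{F}$. Take $T_3$ with unit weights. Removing only $x_1+x_2$ leaves a safe set, so the right side of (3) would be at most $H(6)=2.45$. But a member of $\mathcal{I}_1$ indexes independent columns of a matrix with five rows, so MIG removes at least five of the ten queries.

## 5. Conclusions and Further Work

The matroid structure of irredundant safe sets follows from deleting one row of the query matrix. When redundant sets are admitted, the sets protecting a given value form a matroid only under the condition of Theorem 2. Since totals are often published together with their subtotals, redundancy is common in practice. It would be useful to identify classes of redundant target sets for which a guarantee like (3) holds relative to all safe sets.

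## Appendix

### A. Proof of Results

**Proof of Theorem 1:** Let $q=\sum_{j\in K}c_jq_j$. Then

$$\sum_{j\in K}c_jq_j^{(i)}=q-q(e_i)\,\pi_i,$$

which is zero if and only if $q$ is a multiple of $\pi_i$, because $\pi_i(e_i)=1$. Hence the reduced queries indexed by $K$ are dependent if and only if some nontrivial combination of the original ones is zero or a nonzero multiple of $\pi_i$. This says precisely that $K\notin\mathcal{I}_i$.

The independent subfamilies of any finite family of vectors form a matroid. Indeed, the first two axioms are immediate. For the third, $|K|$ independent vectors cannot all lie in the span of $|R|<|K|$ vectors, so one of them extends $R$. ∎

The next two proofs use the standard *circuit elimination* property (Oxley 2011, Section 1.1). A *circuit* of a matroid is a minimal set not belonging to it. If $D\ne D'$ are circuits and $k\in D\cap D'$, then $(D\cup D')\setminus\{k\}$ contains a circuit.

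**Proof of Proposition 1:** Regard $x_a+x_b$ as the edge $ab$ on the vertex set $N$. Then $T_p$ is $K_{p,p}$ together with the edge $12$. Its odd cycles are formed by the edge $12$ and a path from $1$ to $2$ in $K_{p,p}$, so there are $\nu_p$ of them.

If an edge set $K$ has no odd cycle, a two-coloring of the vertices gives a point of $\{-1,1\}^n$ at which every query in $K$ vanishes. No $\pi_i$ vanishes there, so $K\in\mathcal{F}$. If $K$ contains an odd cycle, the alternating sum around it starting at vertex $1$ is $2x_1$, so $K\notin\mathcal{F}_1$. Therefore $\mathcal{F}=\mathcal{F}_1$ is the family of edge sets with no odd cycle.

Suppose that $\mathcal{F}$ is an intersection of matroids. Each odd cycle is excluded by one of them, and is a circuit of that matroid because its proper subsets belong to $\mathcal{F}$. If two distinct odd cycles were circuits of the same matroid, eliminating the edge $12$ would give a circuit inside $K_{p,p}$. This is impossible, since every subset of $K_{p,p}$ belongs to $\mathcal{F}$. Hence at least $\nu_p$ matroids are needed.

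A path from $1$ to $2$ that visits all of $1,\dots,p$ is specified by an ordering of $3,\dots,p$ and a sequence of $p-1$ distinct vertices from the other side. There are $(p-2)!\,p!$ such paths. For $p=3$, these six paths and the three paths of length two are all the paths. ∎

**Proof of Theorem 2:** Throughout, safety is with respect to $i$.

Suppose first that every safe subset of $U_i$ is irredundant. A set $K$ is safe exactly when it contains no minimal unsafe set, and hence exactly when $K\cap U_i$ is safe. This gives (2). Assign to each $j\in U_i$ the vector $q_j^{(i)}$, and to each other index a basis vector in a new dimension of its own. By (2) and Theorem 1, $\mathcal{F}_i$ consists of the independent subfamilies of these vectors, so it forms a matroid.

Conversely, suppose that $\mathcal{F}_i$ forms a matroid, so that its circuits are the minimal unsafe sets. Assume that some safe subset of $U_i$ is not irredundant, and let $C$ be a minimal such subset. Then $C\neq\emptyset$, and each query indexed by $C$ is a linear combination of the others.

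Since $C\subset U_i$, some circuit meets $C$. Choose such a circuit $D$ with $|D\setminus C|$ as small as possible. Pick $j\in C\cap D$ and $k\in D\setminus C$; the latter exists because $C$ is safe and $D$ is not.

We claim that every circuit $D'\subset C\cup D$ contains $k$. Otherwise $D'\setminus C$ is a proper subset of $D\setminus C$, so $D'$ misses $C$ by the choice of $D$. Then $D'$ is a proper subset of the circuit $D$, which is impossible.

The queries indexed by $(C\cup D)\setminus\{j\}$ span the same space as those indexed by $C\cup D$. Hence $(C\cup D)\setminus\{j\}$ is unsafe and contains a circuit $D'$, which differs from $D$ because $j\notin D'$. By the claim, $k\in D\cap D'$. Circuit elimination now gives a circuit inside $C\cup D$ that avoids $k$, contradicting the claim. ∎

**Proof of Proposition 2:** By Theorem 1, $\delta_j(S)$ counts the indices $i$ for which $j\in S$ and $q_j^{(i)}$ lies in the span of $(q_k^{(i)}:k\in S\setminus\{j\})$. Hence $\delta_j$ is nondecreasing in $S$, and $g(S)>0$ implies that some $\delta_j(S)>0$. The algorithm therefore produces sets $M=S_0\supset\dots\supset S_\tau$ with $S_\tau\in\mathcal{I}$. For $t<\tau$, let $\theta_t$ be the minimum ratio at $S_t$.

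Let $\{k_1,\dots,k_s\}$ be the complement of a member of $\mathcal{I}$ of weight $z$, and put

$$b_l(t):=\delta_{k_l}\bigl(S_t\setminus\{k_1,\dots,k_{l-1}\}\bigr).$$

These integers satisfy $d\ge b_l(0)\ge\dots\ge b_l(\tau)=0$. The greedy choice gives $\theta_tb_l(t)\le\theta_t\delta_{k_l}(S_t)\le w_{k_l}$. Also, $\sum_l b_l(t)$ telescopes to $g(S_t)$, since $S_t\setminus\{k_1,\dots,k_s\}\in\mathcal{I}$. Therefore

$$W(\hat K)=\sum_{t<\tau}\theta_t\bigl(g(S_t)-g(S_{t+1})\bigr)\le\sum_{l=1}^s w_{k_l}\sum_{t:\,b_l(t)>0}\frac{b_l(t)-b_l(t+1)}{b_l(t)}.$$

Each fraction is at most $H(b_l(t))-H(b_l(t+1))$, so each inner sum is at most $H(d)$. Since $\sum_l w_{k_l}=W(M)-z$, we obtain (3). ∎
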